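# Efficient Estimation of Accelerated Lifetime and Proportional Hazards Models from Current Durations without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-sectional survey without follow-up records only the time elapsed since each subject's initiating event. Accelerated lifetime and proportional hazards analyses of such data assume that initiating events occur at a constant rate. We show that this assumption can be removed. With a completely unspecified incidence, the regression parameter, the baseline hazard and the incidence are all identified in both models, under a condition on the covariates. For one covariate, the condition is that it has a nonzero effect and takes at least three values, and this is also necessary. We construct likelihood estimators that are root-$n$ consistent and semiparametrically efficient, and we show that the profile likelihood ratio is asymptotically chi-squared. Under proportional hazards no smoothness is needed. The incidence is estimated consistently as well, so stationarity can be tested from a single survey.

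**Keywords:** accelerated failure time model, backward recurrence time, nonstationary incidence, profile likelihood, proportional hazards model.

## 1. Introduction

One interview is enough to learn how long a couple has been trying to conceive, or how long a patient has been ill. This elapsed time is the backward recurrence time, or current duration. The design is inexpensive because nobody is followed, and it has been used to study time to pregnancy (Keiding et al., 2012). Its drawback is that no terminating event is ever seen.

Let $X$ be the total duration, $Z$ a $p\times1$ covariate, and $S(t\mid z)=P(X\ge t\mid Z=z)$. Suppose that initiating events form a Poisson process. Let its mean measure, at $t$ time units before the survey and covariate value $z$, be proportional to $W(dt)H(dz)$. A subject can be sampled only if $X\ge t$. Among subjects whose current duration $T$ lies in a fixed window $(0,\tau]$, the pair $(T,Z)$ therefore has law

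$$P(dt,dz)\ \propto\ S(t\mid z)\,W(dt)\,H(dz). \tag{1.1}$$

Here $W$ and $H$ are probability measures, and we call $W$ the incidence. Stationarity means that $W$ is uniform. Without covariates only the product $S\,dW$ is observable, so a high hazard cannot be distinguished from a rising incidence.

Put $r_\theta(z)=e^{\theta'z}$ and $S=e^{-\Gamma}$. The accelerated lifetime and proportional hazards models are, respectively,

$$\Gamma(t,z)=\Lambda\{r_\theta(z)t\}, \tag{1.2}$$

$$\Gamma(t,z)=r_\theta(z)\Lambda(t), \tag{1.3}$$

where $\Lambda$ is an unknown finite nondecreasing function with $\Lambda(0+)=0$. In (1.2) the log time ratio is $-\theta$.

Under stationarity, current durations inherit the accelerated lifetime structure (Keiding et al., 2011). Efficient estimation in that case was studied by Klaassen, Mokveld and van Es (2003) and by Roy, Fine and Kosorok (2019). Proportional hazards are not inherited (van Es, Klaassen and Oudshoorn, 2000), although McLain et al. (2014) fit a grouped version of (1.3), again under stationarity. Roy, Fine and Kosorok leave both nonstationary incidence and the proportional hazards model as open problems.

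With follow-up, $W$ can be estimated and stationarity can be checked (Wang, 1991; Asgharian, Wolfson and Zhang, 2006). The work closest to ours eliminates $W$ by the pairwise conditioning of Liang and Qin (2000). Huang and Qin (2013) do so for additive hazards, where the interaction between $t$ and $z$ is parametric. Wu et al. (2018) do so for (1.3), to supplement a likelihood for the follow-up data. Chan and Qin (2015) test equality of survival without follow-up. More generally, (1.1) is an odds ratio model with free margins (Chen, 2007; Osius, 2009), and under (1.3) it has the multiplicative association of Goodman (1979). We know of no earlier identification or efficiency theory for (1.2) or (1.3) when there is neither follow-up nor stationarity.

The contribution of this paper is to supply that theory. Both models are identified under one condition on the covariates, and in both the information bound is attained by maximizing a likelihood in which $W$ is unrestricted. Section 2 gives these results and then recovers the incidence. Section 3 discusses their scope.

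## 2. Efficient Scores and Estimation

We observe $n$ independent copies of $(T,Z)$ with law $P_0$ of the form (1.1). A subscript $0$ marks true values, and $r_0=r_{\theta_0}$. The marginal laws of $T$ and $Z$ are $F$ and $Q$, and the empirical measures are $\mathbb P_n$, $\mathbb F_n$ and $\mathbb Q_n$. We write $\|\cdot\|$ for the $L_2(P_0)$ norm and $C$ for constants that may change from line to line. The following assumptions are used in both models.

- **A1:** $Z$ is bounded with nonsingular covariance matrix, and $\theta_0$ is an interior point of a compact set $\Theta$.
- **A2:** For every real $k\ne0$, the variable $r_0(Z)^k$ is not almost surely an affine function of $Z$, nor of $e^{\beta'Z}$ for any $\beta\ne k\theta_0$.

Given A1, assumption A2 holds if the support of $Z$ contains three collinear points with distinct values of $\theta_0'z$. It also holds if the support contains the vertices of a parallelogram along both sides of which $\theta_0'z$ changes. Indeed, $\rho=r_0^k$ is not affine on either configuration. If $\rho=\alpha_0+\alpha_1e^{\beta'z}$, then $\alpha_0=0$. In the first case this is because a nontrivial sum of at most three real exponentials has at most two zeros. In the second it follows from $(\rho_{00}-\alpha_0)(\rho_{11}-\alpha_0)=(\rho_{01}-\alpha_0)(\rho_{10}-\alpha_0)$, where $\rho_{ij}$ are the values at the vertices. A1 then gives $\beta=k\theta_0$. In particular, two crossed binary covariates with nonzero effects are enough.

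Since $\Gamma_0$ is bounded,

$$f_0=\log\frac{dP_0}{d(F\otimes Q)}=u_0(t)+v_0(z)-\Gamma_0(t,z)$$

with $u_0$ and $v_0$ bounded. The norms of $L_2(P_0)$ and $L_2(F\otimes Q)$ are therefore equivalent, and the space $\mathcal A$ of square-integrable additive functions $a(t)+b(z)$ is closed. It is the closed span of the constants and the scores for $W$ and $H$.

Let $\mathcal N$ be the closed span of $\mathcal A$ and the scores for $\Lambda$, and let $\dot\ell=-\partial\Gamma/\partial\theta$ at the truth. The efficient score $\tilde\ell$ is $\dot\ell$ minus its projection on $\mathcal N$. The efficient information is $\tilde I=P_0\tilde\ell\tilde\ell'$.

Our estimator $(\hat\theta,\hat\Lambda,\hat W,\hat H)$ maximizes

$$\prod_{i=1}^n\frac{e^{-\Gamma(T_i,Z_i)}\,W\{T_i\}\,H\{Z_i\}}{\iint e^{-\Gamma}\,dW\,dH}$$

over $\theta\in\Theta$, all $W$ and $H$, and a class of baselines given below. The maximizing $W$ and $H$ sit on the observed values, and in both models a maximizer exists by compactness. Let $pl_n(\theta)$ be the log profile likelihood.

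Write $W\propto e^u\mathbb F_n$ and $H\propto e^v\mathbb Q_n$. By the multinomial–Poisson transformation (Baker, 1994), $pl_n(\theta)/n$ equals, up to a term free of $\theta$, the maximum of

$$\mathbb M_n(f)=\mathbb P_nf-(\mathbb F_n\otimes\mathbb Q_n)e^f,\qquad f=u(t)+v(z)-\Gamma(t,z).$$

We call these functions $f$ *admissible at* $\theta$. At a maximum,

$$u(t)=-\log\int e^{v(z)-\Gamma(t,z)}d\mathbb Q_n(z),\qquad v(z)=-\log\int e^{u(t)-\Gamma(t,z)}d\mathbb F_n(t) \tag{2.1}$$

at the observed values. We use (2.1) to define $u$ and $v$ everywhere, and we normalize by $u(\tau)=0$.

In each model we shall prove that

$$\sqrt n(\hat\theta-\theta_0)=\tilde I^{-1}\sqrt n\,\mathbb P_n\tilde\ell+o_p(1)\rightsquigarrow N(0,\tilde I^{-1}), \tag{2.2}$$

and that, for every random sequence $s_n=O_p(n^{-1/2})$,

$$pl_n(\theta_0+s_n)-pl_n(\theta_0)=n\,s_n'\mathbb P_n\tilde\ell-\tfrac n2\,s_n'\tilde Is_n+o_p(1). \tag{2.3}$$

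By (2.2), $\hat\theta$ is regular and efficient (van der Vaart, 1998, Lemma 25.23). Together, (2.2) and (2.3) give $2\{pl_n(\hat\theta)-pl_n(\theta_0)\}\rightsquigarrow\chi^2_p$, so confidence regions do not require $\tilde I$.

### 2.1. Inference for the Accelerated Lifetime Model

For model (1.2) we add the following assumption.

- **A3:** $W_0$ has a density bounded away from zero on $(0,\tau]$, and $\Lambda_0(t)>0$ for all $t>0$.

Suppose that $\Lambda_0$ has a continuous positive derivative $\lambda_0$ on $(0,\infty)$ and that $\xi(t)=t\lambda_0(t)$ is bounded near zero. Then $\dot\ell=-z\,\xi(r_0t)$. The paths $\Lambda_0+\eta c$, with $c$ smooth and compactly supported in $(0,\infty)$, show that $\mathcal N$ is the closure of the set of functions $c(r_0t)+a(t)+b(z)$.

**Theorem 2.1.** *Assume (1.2), A1 and A3.*

*(i) Under A2, $P_0$ determines $\theta_0$, $W_0$, $H_0$ and, $P_0$-almost everywhere, $S_0(t\mid z)$.*

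*(ii) If in addition $\lambda_0$ is as described above, then $\tilde I$ is nonsingular.*

*(iii) For $p=1$, the conclusion of (i) holds if and only if $\theta_0\neq0$ and $Z$ takes at least three values.*

*Proof.* For a function $h(t,z)$, define

$$\mathcal D_\theta h(t,z_1,z_2,z_3)=\sum_\pi \operatorname{sgn}(\pi)\,h\{t\,r_\theta(z_{\pi(2)}),\,z_{\pi(3)}\},\qquad 0<t<\epsilon .$$

The sum is over the permutations of $\{1,2,3\}$, and $\epsilon$ is so small that $\epsilon r_\theta\le\tau$. These six points form the Thomsen configuration of conjoint measurement (Krantz et al., 1971).

The operator $\mathcal D_\theta$ annihilates $a(t)$, $b(z)$ and $c(r_\theta t)$, because in each case some transposition leaves the summand unchanged. By A3, $P_0$ dominates a positive multiple of $dt\otimes Q$. Hence, uniformly in $\theta\in\Theta$,

$$\|\mathcal D_\theta h\|_*\le C\|h\|, \tag{2.4}$$

where $\|\cdot\|_*$ is the norm of $L_2\{(0,\epsilon)\times Q^3\}$.

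Let $k>0$ be the exponent given for $\Lambda_0$ by Lemma 2.1 below. Write $\det[\varphi_1,\varphi_2,\varphi_3]$ for the determinant with entries $\varphi_j(z_i)$. If it vanishes $Q^3$-almost everywhere, the three functions are linearly dependent in $L_2(Q)$.

(i) Put $G(\theta)=\mathcal D_\theta\Gamma_0$. If $G(\theta)=0$, then for almost every triple and almost every small $t$,

$$\sum_\pi\operatorname{sgn}(\pi)\,\Lambda_0\{t\,r_\theta(z_{\pi(2)})\,r_0(z_{\pi(3)})\}=0 .$$

Lemma 2.1 gives $\det[1,r_\theta^k,r_0^k]=0$. For $\theta\ne0$ the function $r_\theta^k$ is not constant, so $r_0^k$ is an affine function of it, and A2 gives $\theta=\theta_0$. Thus

$$G(\theta)=0\quad\text{if and only if}\quad\theta\in\{0,\theta_0\}. \tag{2.5}$$

In particular $\Gamma_0\notin\mathcal A$.

Suppose that $(\theta,\Lambda,W,H)$ also generates $P_0$. Then $\Lambda(r_\theta t)-\Gamma_0\in\mathcal A$. This forces $\theta\ne0$ and $G(\theta)=0$, so $\theta=\theta_0$.

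Let $\Delta=\Lambda-\Lambda_0$. For almost every pair of values $r_1>r_2$ of $r_0(Z)$, the difference $\Delta(r_1t)-\Delta(r_2t)$ is constant almost everywhere on $(0,\tau]$. The constant is zero because $\Delta(0+)=0$. Iterating gives $\Delta(r_1t)=\Delta\{r_1(r_2/r_1)^jt\}\to0$. So $S=S_0$ almost everywhere, and $W\otimes H\propto P_0/S_0$ determines $W$ and $H$.

(ii) If $\gamma'\tilde I\gamma=0$, then $\gamma'\dot\ell\in\mathcal N$, and (2.4) gives $\mathcal D_{\theta_0}(\gamma'\dot\ell)=0$. That is,

$$\sum_\pi\operatorname{sgn}(\pi)\,\gamma'z_{\pi(3)}\ \xi\{t\,r_0(z_{\pi(2)})\,r_0(z_{\pi(3)})\}=0. \tag{2.6}$$

Integration with respect to $dt/t$ replaces $\xi$ by $\Lambda_0$. Lemma 2.1 then gives $\det[1,r_0^k,\gamma'z\,r_0^k]=0$. Hence $r_0^{-k}$, $1$ and $\gamma'z$ are linearly dependent, and A1 and A2 give $\gamma=0$.

(iii) Sufficiency follows from the remarks after A2. If $\theta_0=0$, only the product $S_0\,dW_0$ is determined. If $Z$ takes two values $z_1,z_2$, put $\theta=\theta_0/2$ and $\bar r=\{r_0(z_1)r_0(z_2)\}^{1/2}$, and define $\Lambda$ by

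$$\Lambda\{r_\theta(z_1)t\}=\Lambda_0\{r_0(z_1)t\}+\Lambda_0(\bar rt).$$

Then $\Lambda(r_\theta t)=\Gamma_0+\Lambda_0(\bar rt)$ at both $z_1$ and $z_2$. The last term can be absorbed into $W$, so $\theta_0/2$ also generates $P_0$. ∎

We now give the lemma used above. It shows that a linear relation among dilations of an arbitrary baseline is also satisfied by one fixed power of $t$.

**Lemma 2.1.** *Let $\Lambda$ be finite, positive and nondecreasing on $(0,\infty)$, with $\Lambda(0+)=0$. There is a $k\in(0,\infty)$, depending only on $\Lambda$, with the following property. If a finite sum $\sum_j\alpha_j\Lambda(s_jt)$, with all $s_j>0$, vanishes for almost every small $t$, then $\sum_j\alpha_js_j^k=0$.*

*Proof.* Take $\Lambda$ right-continuous, so that each such relation holds for all small $t$. Merge the terms with equal $s_j$. If every relation then becomes trivial, any $k$ will do.

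Otherwise take a nontrivial relation. Isolating the term with the largest $s_j$ gives $\Lambda(t)\le C\Lambda(\rho t)$ for some $\rho<1$ and all small $t$. Hence $\Lambda(t)\ge t^N/C$ near zero, for some finite $N$. Consider

$$\Psi(w)=\int_{(0,1]}t^{-w}\,d\Lambda(t).$$

For $w\ge0$ and $t\le 1$ we have $\Lambda(t)\le t^w\Psi(w)$. So the abscissa of convergence $k$ of $\Psi$ lies in $[0,N]$. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform (Widder, 1941, Chapter II, Theorem 5b).

Take any relation, valid for $t\le\epsilon$, and put $m(w)=\sum_j\alpha_js_j^w$. For $\operatorname{Re}w<k$,

$$0=\sum_j\alpha_js_j^w\int_{(0,s_j\epsilon]}t^{-w}\,d\Lambda(t)=m(w)\Psi(w)+\text{an entire function}.$$

Applied to the nontrivial relation, this shows that $\Psi$ extends meromorphically to the plane. So $k$ is a pole, and $k>0$ because $\Psi$ is bounded on $(-\infty,0]$. Applied to an arbitrary relation, the identity now gives $m(k)=0$. ∎

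We turn to estimation. Let $\Lambda$ range over the polynomials of degree at most $K_n$ such that

$$\Lambda(0)=0,\qquad |\Lambda|\le\log n\ \text{ on }\ [0,\ \tau\max_ir_\theta(Z_i)].$$

Monotonicity is not imposed. Let $r^*$ be the maximum of $r_0$ on the support of $Z$, and let $J_0=[0,\tau r^*]$.

- **A4:** Every ball of radius $\epsilon\le1$ centred in the support of $Z$ has $Q$-probability at least $\epsilon^p/C$.
- **A5:** $\Lambda_0$ has a derivative $\lambda_0$ that is continuous on $[0,\infty)$ and positive on $(0,\infty)$. On $J_0$, it is uniformly within $O(1/n)$ of a polynomial $\lambda_n$ of degree less than $K_n$.

A4 allows finitely supported covariates, densities bounded below on a convex body, and combinations of the two. If $\lambda_0$ is analytic on $J_0$, the approximation in A5 holds with $K_n=\lceil\log^2n\rceil$. If $\lambda_0$ has $\lceil1/\kappa\rceil$ continuous derivatives on $J_0$, it holds with $K_n=\lceil n^\kappa\rceil$. These are the theorems of Bernstein and Jackson (DeVore and Lorentz, 1993).

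**Theorem 2.2.** *There is a $\kappa>0$, depending only on $p$, such that (2.2) and (2.3) hold under (1.2) and A1–A5 whenever $K_n\to\infty$ and $K_n=O(n^\kappa)$.*

The proof uses the following conventions. Put $\delta=n^{-1/3}$ and $B_n=K_n+\log n$. We write $X_n\lesssim Y_n$, or $X_n=\tilde O(Y_n)$, if $P(|X_n|\le B_n^NY_n)\to1$ for an exponent $N$ depending only on $p$. Only finitely many exponents occur. We choose $\kappa<1/(4p)$ so small that every resulting factor $B_n^N$ is $o(n^{1/100})$. Statements about random objects are meant to hold with probability tending to one, and outer expectations are used where needed.

Call a sequence of random functions $h$ *tame* if, for such an $N$, $h/B_n^N$ belongs to a nonrandom class that is bounded by one and has $L_2(P_0)$ bracketing entropy at most $C/\epsilon$ for $0<\epsilon\le1$. The class may depend on $n$, but $C$ may not. Sums and products of tame functions are tame. By Theorems 2.7.5 and 2.7.1 of van der Vaart and Wellner (1996), so are:

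- nonrandom functions with supremum $\lesssim1$;
- functions of $t$ with supremum and total variation $\lesssim1$;
- functions on $[0,\tau]\times\operatorname{conv}(\operatorname{supp}Q)$ whose partial derivatives of orders $0,\dots,p+1$ are $\lesssim1$.

For an arbitrary random sequence $\theta_n\in\Theta$, let $f_n$ maximize $\mathbb M_n$ among the functions admissible at $\theta_n$, and put $g=f_n-f_0$. By Lemma 2.3 below, it suffices to check four conditions.

- **C1:** There are nonrandom $\tilde\ell_n\perp\mathcal A$ with $\|\tilde\ell_n\|_\infty\lesssim1$ and $\|\tilde\ell_n-\tilde\ell\|\to0$, and $\tilde I$ is nonsingular. Put $I_n=P_0\tilde\ell_n\tilde\ell_n'$.
- **C2:** $g$ is tame and $|\theta_n-\theta_0|\lesssim\|g\|$.
- **C3:** If $|\theta_n-\theta_0|\lesssim\delta$, some tame $f$ admissible at $\theta_n$ has $\|f-f_0\|_\infty\lesssim\delta$.
- **C4:** If $\|g\|\lesssim\delta$, then $P_0(\tilde\ell_ng)=I_n(\theta_n-\theta_0)+\tilde O(\delta^2)$. Moreover, for each random $s=|s|\gamma$ with $|\gamma|=1$ and $|s|\lesssim\delta$, there is a tame $h$ such that $f_n+|s|h$ is admissible at $\theta_n+s$ and $\|h-\gamma'\tilde\ell_n\|\lesssim\delta$.

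*Proof of Theorem 2.2.* Write $\|c\|_J$ for the supremum of $|c|$ on an interval $J$. Let $c$ be a polynomial of degree at most $K_n$, and let the length of $J$ be bounded above and below. We use the inequalities of Markov, Nikolskii and Chebyshev (DeVore and Lorentz, 1993):

$$\|c'\|_J\le CK_n^2\|c\|_J,\qquad \|c\|_J\le CK_n\|c\|_{L_2(J)},\qquad \|c\|_{J'}\le C\|c\|_J. \tag{2.7}$$

Here $J'$ is any enlargement of $J$ by $O(K_n^{-2})$. Put $J_+=[0,\tau r^*+K_n^{-2}]$ and $\Lambda_n(t)=\int_0^t\lambda_n$. If $|\theta-\theta_0|\lesssim\delta$, every argument $r_\theta(z)t$ lies in $J_+$.

*Condition C1.* Let $\mathcal N_n$ consist of the functions $c(r_0t)+a(t)+b(z)$, where $c$ is a polynomial of degree at most $K_n$ with $c(0)=0$. Let

$$\tilde\ell_n=\dot\ell+c_n(r_0t)+a_n(t)+b_n(z),\qquad Fa_n=0,$$

be the residual from projecting $\dot\ell$ on $\mathcal N_n$. Polynomials are dense, so $\tilde\ell_n\to\tilde\ell$. The matrix $\tilde I$ is nonsingular by Theorem 2.1.

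The projection has norm at most $\|\dot\ell\|$, so Lemma 2.2 below gives $\|c_n\|_{J_+}\lesssim1$. Equivalence of norms then gives $\|a_n\|+\|b_n\|\lesssim1$. Since $e^{f_0}$ is bounded, the equations $E(\tilde\ell_n\mid T)=E(\tilde\ell_n\mid Z)=0$ turn these into bounds on the suprema of $a_n$ and $b_n$.

*Condition C2.* By A4 and a union bound, every point of the support is within $n^{-1/(2p)}\le K_n^{-2}$ of some $Z_i$. By (2.7), the baseline $\Lambda$ of $f_n$ and its derivatives of any fixed order are therefore $\lesssim1$ on the whole range of $r_{\theta_n}(z)t$. By (2.1), $\|u\|_\infty+\|v\|_\infty\le5\|\Gamma\|_\infty$, and the derivatives of $u$ and $v$ are polynomials in weighted averages of the derivatives of $\Gamma$. Hence $g$ is tame.

The map $G$ in (2.5) is continuously differentiable. Its derivative at $\theta_0$ in a direction $\gamma\ne0$ is minus the left side of (2.6), which we showed to be nonzero. Its derivative at $0$ is

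$$\sum_\pi\operatorname{sgn}(\pi)\,\gamma'z_{\pi(2)}\ \xi\{t\,r_0(z_{\pi(3)})\}.$$

If this vanished, the same argument would give $\det[1,\gamma'z,r_0^k]=0$, contrary to A1 and A2. So the derivative is injective at both zeros of $G$. Since $\mathcal D_{\theta_n}g=G(\theta_n)$, compactness and (2.4) give

$$|\theta_n|\,|\theta_n-\theta_0|\le C\|G(\theta_n)\|_*\le C\|g\| .$$

Next, $\Lambda(r_{\theta_n}t)$ is uniformly within $\tilde O(|\theta_n|)$ of a function of $t$ alone, while $\Gamma_0$ is at a positive distance from $\mathcal A$. Thus $1\lesssim\|g\|+|\theta_n|$. Multiplying by $|\theta_n-\theta_0|$ gives C2.

*Condition C3.* Take $f=u_0+v_0-\Lambda_n(r_{\theta_n}t)$, and note that $\|\Lambda_n\|_{J_+}\le C$ by (2.7).

*Condition C4.* By C2, $|\theta_n-\theta_0|\lesssim\delta$. So $\Lambda$ and its derivatives are $\lesssim1$ on $J_+$. With $\Delta=\Lambda-\Lambda_n$, Taylor's formula gives, uniformly and modulo $\mathcal A$,

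$$g=-\Delta(r_0t)-(\theta_n-\theta_0)'z\;r_0t\,\Lambda'(r_0t)+\tilde O(\delta^2).$$

Hence $\Delta(r_0t)$ is within $\tilde O(\delta)$ of $\mathcal A$. Lemma 2.2 and (2.7) yield

$$\|\Delta\|_{J_+}+\|\Delta'\|_{J_+}\lesssim\delta. \tag{2.8}$$

We may therefore replace $\Lambda'$ by $\lambda_0$ in the expansion. This gives $g=(\theta_n-\theta_0)'\dot\ell+\tilde O(\delta^2)$ modulo $\mathcal N_n$. Taking the inner product with $\tilde\ell_n$ proves the first part of C4.

For the second part, move to $(\theta_n+s,\ \Lambda-s'c_n,\ u+s'a_n,\ v+s'b_n)$. By (2.8) the new baseline is bounded by a constant on $J_+$, so it is admissible. For $s\neq0$ the corresponding function is

$$h=\frac{\Lambda(r_{\theta_n}t)-\Lambda(r_{\theta_n+s}t)}{|s|}+\gamma'\{c_n(r_{\theta_n+s}t)+a_n+b_n\}.$$

The terms involving $\Lambda$ and $c_n$ have derivatives $\lesssim1$, and $a_n,b_n$ are nonrandom. So $h$ is tame. By Taylor's formula and (2.8), $\|h-\gamma'\tilde\ell_n\|_\infty\lesssim\delta$. For $s=0$ take $h=\gamma'\tilde\ell_n$. ∎

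It remains to prove the two lemmas. The first shows that the incidence cannot absorb a polynomial change in the baseline.

**Lemma 2.2.** *Assume A1–A4. Let $c$ be a polynomial of degree at most $K_n$ with $c(0)=0$, and let $d$ be the distance from $c(r_0t)$ to $\mathcal A$. Then $\|c\|_{J_+}\le CK_n^{p+3}d$.*

*Proof.* Let $a+b$ be the nearest additive function. By A4, the set $\{r_0\ge r^*-K_n^{-2}\}$ has probability at least $K_n^{-2p}/C$. For a fixed small $\eta>0$, the set $\{r_0\le r^*-\eta\}$ has positive probability. By A3, these sets contain points $z_1$ and $z_2$, respectively, such that, with $r_j=r_0(z_j)$,

$$\int_0^\tau\{c(r_jt)-a(t)-b(z_j)\}^2dt\le CK_n^{2p}d^2,\qquad j=1,2 .$$

The difference of the two expressions in braces is a polynomial in $t$. By (2.7),

$$|r_1c'(r_1t)-r_2c'(r_2t)|\le CK_n^{p+3}d,\qquad 0\le t\le\tau .$$

Choosing $t$ to maximize $|c'(r_1t)|$ gives $(r_1-r_2)\|c'\|_{[0,r_1\tau]}\le CK_n^{p+3}d$. For large $n$ we have $r_1-r_2\ge\eta/2$. Integrate from zero and apply the last inequality in (2.7). ∎

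The second lemma does not depend on the form of $\Gamma$. Its last step is the two-sided comparison of Murphy and van der Vaart (2000).

**Lemma 2.3.** *If C1–C4 hold for every random sequence $\theta_n$, then (2.2) and (2.3) hold.*

*Proof.* Put $\Pi_n=e^{f_0}\,\mathbb F_n\otimes\mathbb Q_n$, $\mathbb D_n=\mathbb P_n-\Pi_n$ and $R_n(h)=\Pi_n(e^h-1-h)$. Then

$$\mathbb M_n(f_0+h)-\mathbb M_n(f_0)=\mathbb D_nh-R_n(h). \tag{2.9}$$

*Step 1: two empirical process bounds.* We claim that, for tame $h$,

$$|(\mathbb P_n-P_0)h|+|(\Pi_n-P_0)h|\lesssim\delta(\|h\|+\delta). \tag{2.10}$$

Consider a class bounded by one with bracketing entropy at most $C/\epsilon$. Lemma 3.4.2 of van der Vaart and Wellner (1996) gives

$$E\sup_{\|h\|\le\sigma}|(\mathbb P_n-P_0)h|\le C(\sigma/n)^{1/2},\qquad\sigma\ge\delta .$$

Summing over $\sigma=2^j\delta$ gives $E\sup_h\{|(\mathbb P_n-P_0)h|/(\|h\|+\delta)\}\le C\delta$.

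In $\Pi_nh=n^{-2}\sum_{i,j}(e^{f_0}h)(T_i,Z_j)$, the diagonal contributes $O(1/n)$. The mean of the other terms is an average, over permutations of the sample, of empirical means of $\lfloor n/2\rfloor$ independent draws from $F\otimes Q$ (Hoeffding, 1963). Each of these has expectation $P_0h$ and obeys the same maximal inequality. By the triangle inequality, so does their average. Markov's inequality now proves (2.10).

Since $\tilde\ell_n\perp\mathcal A$, the function $e^{f_0}\tilde\ell_n$ integrates to zero in each argument separately. Its off-diagonal terms $(i,j)$ and $(l,m)$ are thus uncorrelated unless $\{i,j\}=\{l,m\}$. Therefore

$$|\Pi_n\tilde\ell_n|\lesssim1/n. \tag{2.11}$$

*Step 2: the rate.* Suppose that either $\theta_n=\hat\theta$ or $|\theta_n-\theta_0|\lesssim\delta$. Compare $f_n$ with the function in C3, taken at $\theta_0$ in the first case and at $\theta_n$ in the second. By (2.9) and (2.10), $\mathbb M_n(f_n)-\mathbb M_n(f_0)\ge-\tilde O(\delta^2)$. Hence $R_n(g)\lesssim\delta(\|g\|+\delta)$.

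The inequality $x^2\le(2+|x|)(e^x-1-x)$ gives $\Pi_ng^2\lesssim R_n(g)$. Applying (2.10) to $g^2$ then gives $\|g\|^2\lesssim\delta(\|g\|+\delta)$. With C2, we conclude that

$$|\theta_n-\theta_0|+\|g\|\lesssim\delta,\qquad R_n(g)\lesssim\delta^2. \tag{2.12}$$

*Step 3: the expansion.* For any tame $h$, (2.10) and (2.12) give

$$\Pi_n(e^gh)=\Pi_nh+\Pi_n(gh)+\tilde O\{R_n(g)\}=\Pi_nh+P_0(gh)+\tilde O(\delta^2). \tag{2.13}$$

Take $s$ and $h$ as in C4. By (2.1), $\Pi_ne^g=1$, and so

$$\mathbb M_n(f_n+|s|h)-\mathbb M_n(f_n)=|s|\{\mathbb P_nh-\Pi_n(e^gh)\}-\tfrac12|s|^2\,\Pi_n(e^gh^2)+\tilde O(|s|^3).$$

By (2.13), the term in braces is $\mathbb D_nh-P_0(gh)+\tilde O(\delta^2)$. Replacing $h$ by $\gamma'\tilde\ell_n$ costs $\tilde O(\delta^2)$, by (2.10) and the Cauchy–Schwarz inequality. By (2.11) and C4, the term in braces is therefore

$$\gamma'\{\mathbb P_n\tilde\ell_n-I_n(\theta_n-\theta_0)\}+\tilde O(\delta^2).$$

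Likewise, (2.13) applied to $h^2$ gives $\Pi_n(e^gh^2)=\gamma'I_n\gamma+\tilde O(\delta)$. Define

$$q(\theta)=(\theta-\theta_0)'\mathbb P_n\tilde\ell_n-\tfrac12(\theta-\theta_0)'I_n(\theta-\theta_0).$$

We have shown that

$$n^{-1}\{pl_n(\theta_n+s)-pl_n(\theta_n)\}\ \ge\ q(\theta_n+s)-q(\theta_n)-\tilde O(|s|\delta^2). \tag{2.14}$$

*Step 4: conclusion.* The maximizer of $q$ is $\theta^*=\theta_0+I_n^{-1}\mathbb P_n\tilde\ell_n=\theta_0+O_p(n^{-1/2})$. Apply (2.14) with $\theta_n=\hat\theta$ and $s=\theta^*-\hat\theta$. The left side is at most zero, so $\frac12s'I_ns\lesssim|s|\delta^2$. Hence $|s|\lesssim\delta^2$, which makes $s=o_p(n^{-1/2})$. Since $I_n\to\tilde I$ and $\sqrt n\,\mathbb P_n(\tilde\ell_n-\tilde\ell)\to0$ in mean square, (2.2) follows.

Finally, apply (2.14) from $\theta_0$ to $\theta_0+s_n$, and again from $\theta_0+s_n$ back to $\theta_0$. The two inequalities give (2.3), because $\tilde O(n|s_n|\delta^2)=o_p(1)$. ∎

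### 2.2. Inference for the Proportional Hazards Model

For model (1.3), let $\Lambda$ range over all nondecreasing functions from $(0,\tau]$ to $[0,\log n]$. The only restriction is thus that the baseline survival stays at or above $1/n$ on the window. Assumptions A3–A5 are not needed. The measures $W_0$ and $H_0$ may be discrete, and $\Lambda_0$ may have jumps and flat pieces. In this subsection $B_n=\log n$.

Write $L=\Lambda_0(T)$. The conditional law of $Z$ given $T$ is $Q_L$, where $Q_l(dz)\propto e^{-lr_0(z)}H_0(dz)$.

**Theorem 2.3.** *Assume (1.3), A1 and A2, and suppose that $L$ is not degenerate. Then $P_0$ determines $\theta_0$, $W_0$ and, $F$-almost everywhere up to an additive constant, $\Lambda_0$. The efficient score is*

$$\tilde\ell=r_0(Z)\{\phi(L)-ZL\}+a(T)+b(Z),\qquad \phi(l)=\frac{\operatorname{cov}_{Q_l}(lZr_0-b,\ r_0)}{\operatorname{var}_{Q_l}(r_0)}, \tag{2.15}$$

*where $a$ and $b$ are bounded and $E(\tilde\ell\mid T)=E(\tilde\ell\mid Z)=0$. The matrix $\tilde I$ is nonsingular, and (2.2) and (2.3) hold.*

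*Proof.* We check C1–C4, and obtain identification along the way. By A1 and A2 with $k=-1$, the functions $1,r_0,z_1r_0,\dots,z_pr_0$ are linearly independent in $L_2(Q)$. Define the bounded operator

$$\mathcal Eh(z)=\frac1{\operatorname{var}(L)}\int h(t,z)\{\Lambda_0(t)-EL\}\,dF(t).$$

It maps $\mathcal A$ to the constants, $r_\theta c(t)$ to a multiple of $r_\theta$, and $\varphi(z)\Lambda_0(t)$ to $\varphi$.

*Condition C1.* Here $\dot\ell=-zr_0\Lambda_0$. All nuisance scores lie in the space $\mathcal N^*$ of functions $r_0(z)c(t)+a(t)+b(z)$ with $a,b,c$ square-integrable. Let $V=\operatorname{span}\{1,r_0\}$. In $L_2(F\otimes Q)$, the space $\mathcal N^*$ is the orthogonal sum of $L_2(F)\otimes V$ and $1\otimes V^\perp$, so it is closed.

The residual of $\dot\ell$ from its $L_2(P_0)$ projection on $\mathcal N^*$ thus has the form $\dot\ell+r_0c+a+b$. Its conditional mean given $Z$ is zero, which shows that $b$ is bounded. Its conditional covariance with $r_0$ given $T$ is zero, which shows that $c=\phi(\Lambda_0)$ with $\phi$ as in (2.15). Its conditional mean given $T$ is zero, so $a$ is bounded too.

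The function $\phi$ is smooth on $[0,m]$, where $m=\Lambda_0(\tau)$, because $\operatorname{var}_{Q_l}(r_0)>0$. Hence $\Lambda_0-s'\{\phi(\Lambda_0)-\phi(0)\}$ is a valid baseline for small $s$. The projection therefore lies in $\mathcal N$, and the residual is the efficient score.

If $\gamma'\tilde\ell=0$, applying $\mathcal E$ gives $\gamma'zr_0\in V$, so $\gamma=0$. Thus C1 holds with $\tilde\ell_n=\tilde\ell$.

*Condition C2.* By (2.1), $u$ is monotone and $\lesssim1$, and $v$ and its derivatives are $\lesssim1$. So $g$ is tame. We claim that

$$\inf_{\alpha,\beta}\|r_0-\alpha r_\theta-\beta\|\ge|\theta-\theta_0|/C,\qquad\theta\in\Theta. \tag{2.16}$$

Near $\theta_0$, expand $r_\theta=r_0+(\theta-\theta_0)'zr_0+O(|\theta-\theta_0|^2)$. Linear independence then bounds the norm below by $(|1-\alpha|+|\alpha|\,|\theta-\theta_0|)/C$, which suffices. For $\theta\neq0$ outside a neighbourhood of $\theta_0$, consider the planes $\operatorname{span}\{1,r_\theta\}$, together with their limits $\operatorname{span}\{1,\gamma'z\}$ as $\theta\to0$. They form a compact family, and by A2 none contains $r_0$. The case $\theta=0$ is immediate. This proves (2.16).

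Since $\mathcal Eg=r_0-\alpha r_{\theta_n}-\beta$ for some $\alpha$ and $\beta$, we obtain $|\theta_n-\theta_0|\le C\|g\|$.

The same argument shows that any parameter generating $P_0$ has $\theta=\theta_0$. In $L_2(F\otimes Q)$,

$$\operatorname{dist}\{r_0(z)\Delta(t),\ \mathcal A\}=\operatorname{sd}_Q(r_0)\,\operatorname{sd}_F(\Delta). \tag{2.17}$$

So the baseline of such a parameter differs from $\Lambda_0$ by a constant, $F$-almost everywhere. The constant affects only $H$, and hence $W=W_0$.

*Condition C3.* Take $f=u_0+v_0-r_{\theta_n}\Lambda_0$.

*Condition C4.* A constant added to $\Lambda$ can be absorbed into $v$. So every nondecreasing $\Lambda$ with oscillation at most $\log n$ is admissible. Shift the baseline of $f_n$ so that $\Delta=\Lambda-\Lambda_0$ has $F\Delta=0$. Modulo $\mathcal A$,

$$g=-r_0\Delta-(r_{\theta_n}-r_0)\Lambda .$$

By C2 and (2.17),

$$\|\Delta\|\lesssim\delta. \tag{2.18}$$

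Modulo $\mathcal N^*$, it follows that $g$ equals $(\theta_n-\theta_0)'\dot\ell$ plus a remainder of norm $\tilde O(\delta^2)$. This gives the first part of C4.

For the second part we perturb $\Lambda$ by a function of itself, as Huang (1996) did for current status data. Let $l_-$ and $l_+$ be the infimum and supremum of $\Lambda$. Since $F\Delta=0$, we have $l_-\le m$ and $l_+\ge0$. Extend $\phi$ from $[0,m]$ to a function $\phi_n$ on the real line, with supremum and Lipschitz constant at most $C$. If $l_+-l_->m+2$, one of $l_\pm$ is at distance more than one from $[0,m]$. In that case we choose the extension so that $\phi_n(l_-)=\phi_n(l_+)$.

For $|s|\lesssim\delta$, the function $\Lambda-s'\phi_n(\Lambda)$ is nondecreasing. Its oscillation is either unchanged or at most $m+3$, so it is admissible. Moving also to $\theta_n+s$, $u+s'a$ and $v+s'b$ gives, for $s\ne0$,

$$h=-\frac{r_{\theta_n+s}-r_{\theta_n}}{|s|}\,\Lambda+\gamma'\{r_{\theta_n+s}\,\phi_n(\Lambda)+a+b\}.$$

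This function is tame, and $\|h-\gamma'\tilde\ell\|\lesssim\delta$ by (2.18). Lemma 2.3 completes the proof. ∎

For $p=1$, assumption A2 is again necessary for identification. If $\theta_0=0$, the baseline and the incidence are confounded. If $Z$ takes two values, then $r_0=\alpha r_\theta+\beta$ with $\alpha>0$ for every $\theta$ of the same sign as $\theta_0$. The pair $(\theta,\alpha\Lambda_0)$ then generates $P_0$ with a different incidence.

### 2.3. Inference for the Incidence

Under (1.2), let $J=(0,\tau]$. Under (1.3), let $J=[t_1,t_2]$ be any interval such that $W_0$ gives positive mass to $(0,t_1]$, to $J$ and to $[t_2,\tau]$. Write $W^J$ for the distribution function of $W$ conditioned on $J$.

**Theorem 2.4.** *Under the conditions of Theorem 2.2 or Theorem 2.3,*

$$\sup_t|\hat W^J(t)-W_0^J(t)|\lesssim n^{-1/3}.$$

*Consider the test that rejects stationarity when $\hat W^J$ differs somewhere from the uniform distribution function on $J$ by more than $n^{-1/4}$. Its rejection probability tends to zero if $W_0$ is uniform on $J$, and to one otherwise.*

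*Proof.* Take $\theta_n=\hat\theta$ and write $f_n=u+v-\Gamma$, with the shifted baseline in model (1.3). The function $\Gamma-\Gamma_0$ is tame, and $\|\Gamma-\Gamma_0\|\lesssim\delta$ by (2.12) together with (2.8) or (2.18). Also $|\Gamma|\le C$ for $t\in J$. This follows from (2.8) in the first model, and from (2.18) and monotonicity in the second.

For $t\in J$, compare the two product measures

$$e^u\mathbb F_n\otimes e^v\mathbb Q_n=e^{g+\Gamma}\,\Pi_n\qquad\text{and}\qquad e^{u_0}\mathbb F_n\otimes e^{v_0}\mathbb Q_n=e^{\Gamma_0}\,\Pi_n .$$

Their total variation distance there is at most

$$C\{\Pi_n|g|+R_n(g)+\Pi_n|\Gamma-\Gamma_0|\}\lesssim\delta,$$

by the Cauchy–Schwarz inequality, (2.10) and (2.12). The normalized time margin of the first measure is $\hat W^J$. That of the second is uniformly within $O_p(n^{-1/2})$ of $W_0^J$, because $u_0$ is bounded and $e^{u_0}F\propto W_0$. This proves the bound, and the statement about the test follows. ∎

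## 3. Discussion

In both models the efficient score has conditional mean zero given $Z$. The conclusion of Roy, Fine and Kosorok (2019), that the sampled covariates add no information when their distribution is unspecified, therefore persists without stationarity and under proportional hazards. The score now also has conditional mean zero given $T$. All information about $\theta$ comes from the association between duration and covariate. For the same reason, inference on $\theta$ remains valid when the response probability is an unknown function of $t$ times an unknown function of $z$, bounded away from zero.

Some assumptions remain. The covariate distribution of incident cases and the conditional survival function must not change with calendar time. Identification also relies on the log-linear form of $r_\theta$, and it is weak when effects are small. For example, take (1.3) with $p=1$ and fixed nuisance parameters. Then $(r_0-1)\Lambda_0/\theta_0\in\mathcal N$ and $zr_0-(r_0-1)/\theta_0=O(\theta_0)$, so $\tilde I=O(\theta_0^2)$ as $\theta_0\to0$. No regular estimator avoids this cost, and our limit theorems are not uniform near $\theta_0=0$.

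The identification results and Theorem 2.3 need no smoothness. Theorem 2.2 needs a hazard that is smooth up to the origin, and we have not optimized the exponent $\kappa$. The least smoothness under which the bound is attainable in the accelerated lifetime model remains open. Forward recurrence times under nonstationary incidence do not follow (1.1) and are not covered. We have not studied finite-sample performance.
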